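# Weisfeiler and Lehman go undecidable: which grammars reach 3-WL?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Graph Neural Network (GNN) can be specified by a Context-Free Grammar (CFG) over the matrix language MATLANG, and made cheaper by reducing that grammar. This raises the problem of recognising the grammars that are as expressive as the 3-WL test. We give a criterion that is checkable in polynomial time and necessary for every grammar. It is also sufficient whenever the adjacency matrix may be replaced by the identity and by the all-ones matrix, as in G²N². We then prove that the problem is undecidable without this hypothesis, already on simple unlabelled graphs. No algorithm can even tell the grammars that reach 3-WL from those that miss a pair of graphs separated by 1-WL. In particular, it is undecidable whether a given rule can be removed from a 3-WL grammar. The proof turns a group presentation into a grammar that reaches 3-WL exactly when the group has no non-trivial finite quotient.

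## 1 Introduction

The usual guarantee for a GNN is that it matches a level of the Weisfeiler-Lehman (WL) hierarchy. Such guarantees are proved one architecture at a time, for instance by simulating the test [13] or by describing the patterns that the architecture counts [18].

Geerts [11] showed that two fragments of MATLANG [5] have exactly the power of 1-WL and 3-WL. Piquenot et al. [15] turned this into a design method: write a CFG for a fragment, reduce it, and translate the remaining rules into a layer. Their model G²N² comes from one such reduction, carried out by hand, and they examine its optimality by ablation. To apply the method generically, one must be able to tell whether a proposed set of rules still reaches 3-WL. This paper addresses that problem.

Our contributions are as follows.

(i) We define the *core* of a grammar, computable in polynomial time. A grammar with an empty core never reaches 3-WL. For the grammars that we call *open*, a non-empty core is also sufficient (Theorem 1).

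(ii) For general grammars, reaching 3-WL is undecidable, and so is reaching 1-WL. The result for 3-WL persists when every variable is given a memory and an entrywise MLP (Theorem 2).

(iii) Grammar reduction can therefore be automated for open grammars, but not in general (Section 5).

Section 2 fixes the definitions and the results that we quote. Sections 3 and 4 prove the two theorems and relate them to earlier work. Section 5 draws the consequences. Two technical lemmas are proved in the appendix.

## 2 From MATLANG grammars to patterns and networks

Graphs are finite, simple and unlabelled, and we compare graphs of the same order $n$. As in [15], 1-WL is colour refinement and 3-WL is the test also called 2-FWL. Let
$$\mathcal L_1=\{\cdot,\ {}^{\mathsf T},\ \mathbb 1,\ \mathrm{diag}\},\qquad \mathcal L_3=\mathcal L_1\cup\{\odot\}.$$
We write $A$ for the adjacency matrix, $I=\mathrm{diag}(\mathbb 1)$ and $J=\mathbb 1\mathbb 1^{\mathsf T}$.

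**Definition (grammar).** A grammar is a CFG whose variables are typed as matrices, columns, rows or scalars. Its right-hand sides are well-typed $\mathcal L_3$ expressions in the variables and the terminal symbols $A,\mathbb 1$. The start variable is a scalar, and the expressions it generates are *sentences*. A grammar *separates* two graphs if one of its sentences takes different values on them. It is *$k$-WL complete* if it separates all pairs that $k$-WL separates.

Two graphs are separated by 1-WL (resp. 3-WL) if and only if they are separated by some sentence over $\mathcal L_1$ (resp. $\mathcal L_3$) [11]. We write $G_{\mathcal L_1}$ and $G_{\mathcal L_3}$ for the exhaustive grammars of [15], which generate all these sentences. They have one variable of each type and a rule for each well-typed operation. Their matrix variable is $M$, and $A$ occurs only in the rule $M\to A$.

Each expression $t$ has a *pattern* $F_t$, a multigraph with one edge per occurrence of $A$. It has two terminals (possibly equal) if $t$ is a matrix, one if $t$ is a vector, and none if $t$ is a scalar. Matrix products glue patterns in series, and Hadamard products glue them in parallel. The entries of $t(G)$ count homomorphisms $F_t\to G$ with prescribed images of the terminals. In particular, $t(G)=\hom(F_t,G)$ for a sentence.

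**Definition (open, saturated).** A grammar is *open* if replacing an occurrence of $A$ by $I$ or by $J$ in one of its sentences always gives another of its sentences. It is *saturated* if each matrix or vector variable $X$ derives $X\odot X$ and the all-ones matrix or vector.

A grammar is open as soon as $A$ is accessed only through variables $X$ with rules $X\to A\mid I\mid J$. This is the situation in G²N², whose matrix memory contains $A$ and $I$, and obtains $J$ from a bias.

Saturation models a network that keeps a memory for each variable and applies an entrywise MLP to it. Indeed, on two fixed graphs an entrywise function agrees with a polynomial, and an MLP can interpolate an entrywise product.

We use three further results.

**Fact A [9, 10].** 3-WL separates $G$ and $H$ if and only if $\hom(F,G)\ne\hom(F,H)$ for some graph $F$ of treewidth at most two.

**Fact B [16, Theorem 3.13].** Let $K$ be a connected graph with at least one edge. There are graphs $K_0,K_1$ of equal order, a version of those of [7], such that $\hom(F,K_0)\ne\hom(F,K_1)$ if and only if there exist a homomorphism $\varphi:F\to K$ and sets $\Sigma\subseteq E(F)$, $O\subseteq V(F)$ satisfying the following.

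1. For each vertex $x$ of $F$ and each edge $e\ni\varphi(x)$, the number of edges of $\Sigma$ at $x$ that map to $e$ is odd exactly when $x\in O$.
2. Every fibre of $\varphi$ contains an odd number of vertices of $O$.

In particular, $\hom(K,K_0)\ne\hom(K,K_1)$.

**Fact C [4, Theorem A].** It is undecidable whether a finitely presented group has a non-trivial finite quotient.

Fact C remains true for perfect groups. Perfectness is decidable from a presentation, and a finitely generated group that is not perfect has a non-trivial finite quotient.

## 3 From the rules of a grammar to a test for 3-WL

### 3.1 From the rules to the core

We first normalise the grammar in polynomial time. Each right-hand side becomes a terminal symbol, a variable, or one operation applied to variables. Variables that occur in no derivation of a sentence are removed.

A matrix expression is *joined* if its terminals lie in the same component of its pattern, and *apart* if they are distinct. These properties are compositional:

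- $A$ has both, $\mathrm{diag}(V)$ is only joined, and a column times a row is only apart. Transposition preserves both.
- $YZ$ is joined iff both factors are, and apart iff at least one is.
- $Y\odot Z$ is joined iff at least one factor is, and apart iff both are.

A matrix variable is joined (resp. apart) if it derives such an expression. A least fixed point computation finds these variables.

Draw an arc from the matrix variable $X$ to the matrix variable $Y$ for each rule of the following forms:

- $X\to Y$ or $X\to Y^{\mathsf T}$;
- $X\to YZ$ or $X\to ZY$, with $Z$ joined;
- $X\to Y\odot Z$ or $X\to Z\odot Y$, with $Z$ apart.

We say that $X$ *reaches* a rule if a directed path, possibly of length zero, leads from $X$ to its left-hand side.

**Definition (core).** Let $\mathcal X_0$ be the set of variables that reach a rule with right-hand side $A$. Let $\mathcal X_{j+1}$ consist of those $X\in\mathcal X_j$ that reach both a rule with right-hand side $YZ$ and a rule with right-hand side $Y'\odot Z'$, where $Y,Z,Y',Z'\in\mathcal X_j$. The *core* is $\bigcap_j\mathcal X_j$.

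If there are $\nu$ matrix variables, the core equals $\mathcal X_\nu$. It is thus computable in polynomial time.

**Theorem 1 (criterion).** *Every 3-WL complete grammar has a non-empty core. An open grammar is 3-WL complete if and only if its core is non-empty.*

### 3.2 From a core to 3-WL

Suppose that the grammar is open and has a non-empty core. Let $\Theta_0$ be an edge whose ends are the terminals. Obtain $\Theta_{k+1}$ by composing two copies of $\Theta_k$ in series, and then two copies of the result in parallel.

Both the series and the parallel composition of two copies of $\Theta_k$ are rooted minors of $\Theta_{k+1}$, that is, minors preserving the two terminals. Every graph of treewidth at most two is a subgraph of a two-terminal series-parallel graph. Hence it is a minor of some $\Theta_k$.

Rooted minors pass backwards along arcs, up to exchanging the terminals. For a joined factor $Z$, contract a path between its terminals and delete the rest of it. For a Hadamard factor $Z$ that is apart, delete everything except its terminals.

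It follows by induction that each core variable derives, for every $k$, an expression with $\Theta_k$ as a rooted minor. The base case uses the rule producing $A$. The inductive step uses first the product rules, and then the Hadamard rules, in the definition of the core.

Put such an expression for $\Theta_{k+1}$ into a sentence. The context may identify its terminals, but $\Theta_k$ remains a minor. So every graph $F$ of treewidth at most two is a minor of the pattern of some sentence. In that sentence, replace $A$ by $I$ on the contracted edges and by $J$ on the deleted edges. By openness the result is again a sentence of the grammar. Its value is $n^c\hom(F,\cdot)$ for a constant $c$, so Fact A gives completeness. ∎

### 3.3 From 3-WL to a core

Let $r$ be even with $r-1\ge2\nu$. We build a graph $K$ together with a tree $T$ that records its construction.

Start from two vertices with three parallel edges. Alternately subdivide every edge and double every edge, beginning and ending with a subdivision, for $r-1$ rounds. The centre of $T$ is a *P-node* whose three children are the initial edges. An edge that is subdivided becomes an *S-node*, and an edge that is doubled becomes a P-node. In both cases its children are the two edges that replace it.

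The resulting graph $K$ is simple and 2-connected, and has treewidth two. Its edges are the leaves of $T$, all at depth $r$. Inner nodes of $T$ have degree three, and adjacent inner nodes have different kinds.

The *boundary* $\partial Y$ of an edge set $Y$ is the set of vertices incident with edges both inside and outside $Y$. Each edge of $T$ splits $E(K)$ into two *sides* with a common two-element boundary. The three boundaries at a P-node are equal. The three boundaries at an S-node are distinct.

We work in the $\mathbb F_2$-space of subsets of $E(K)$ modulo complementation. Each edge of $T$ is identified with the class of its sides.

**Lemma 3.1.** *A set $Y\subseteq E(K)$ with $|\partial Y|\le2$ represents either $0$ or an edge of $T$. If three edges of $T$ sum to $0$, they are the three edges at a node.*

The proof is in Appendix A.

By Facts A and B, 3-WL separates $K_0$ and $K_1$. A complete grammar therefore has a sentence that separates them. Let $F$ be its pattern. It has no loops, since the sentence would otherwise vanish on both graphs. Take $\varphi,\Sigma,O$ from Fact B, using at most one edge from each parallel class in $\Sigma$.

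**Values.** For $E'\subseteq E(F)$, let $\pi(E')$ be the set of edges of $K$ with an odd number of preimages in $\Sigma\cap E'$. The map $\pi$ is $\mathbb F_2$-linear, and conditions 1 and 2 give $\pi(E(F))=E(K)$. Moreover,
$$\partial\pi(E')\subseteq\varphi(\partial E').\tag{1}$$
To see this, let $v\notin\varphi(\partial E')$. Each vertex above $v$ has all or none of its edges in $E'$. By condition 1, the parity defining membership of $e$ in $\pi(E')$ is then the same for all $e\ni v$.

Consider a derivation tree of the sentence. The *value* of a node $t$ is the class of $\pi(E_t)$, where $E_t$ is the set of occurrences of $A$ below $t$. The boundary of $E_t$ consists of terminals of $t$. By (1) and Lemma 3.1, the value is $0$ or an edge of $T$. In the second case $t$ is a matrix, and its terminals map to the two boundary vertices of its value. The root has value $0$, and the value of an inner node is the sum of the values of its children.

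Call a binary node a *fork* if it and both its children have non-zero values. These values are the three edges at a node $w$ of $T$, and we say that the fork is *at* $w$. A fork is a matrix product or a Hadamard product. The three boundaries are distinct for a product and equal for a Hadamard product. Hence forks at S-nodes are products, and forks at P-nodes are Hadamard products.

**There is a fork at the centre.** Give each edge of the derivation tree the value of its lower end, and fix an edge $e$ of $T$. The only nodes incident with an odd number of edges of value $e$ are the forks at the ends of $e$ and the $A$-leaves of value $e$. So their total number is even.

An $A$-leaf has value $0$ or a leaf edge of $T$. Each leaf edge is the value of an odd number of $A$-leaves, because $\pi(E(F))=E(K)$. Moving inwards through $T$, we find an odd number of forks at every inner node.

**Forks give a core.** Let $h(e)$ be $r$ minus the depth of the lower end of $e$. Thus $h$ vanishes exactly on leaf edges, and differs by at most one on adjacent edges. We claim:

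> If a node labelled $X$ has value $e\neq0$ with $h(e)\ge2j$, then $X\in\mathcal X_j$.

From this node, descend through nodes of non-zero value to an $A$-leaf. Every step follows an arc:

- At a Hadamard product the terminals are distinct, so both factors are apart.
- At a matrix product both factors are joined. Otherwise $E_t$ would split into two sets with at most one boundary vertex each, and its value would be $0$.
- Unary steps are renamings or transpositions.

So $X$ reaches every rule used on the path. This proves the claim for $j=0$.

Now let $h(e)\ge2j+2$. Along the path the value changes only at forks, where it moves to an adjacent edge of $T$. While only forks of one kind have been met, the value stays incident with the end of $e$ of that kind. Such an edge has $h\ge h(e)-1\ge1$, so it is not a leaf edge. The path must therefore contain forks of both kinds.

For the first fork of each kind, both children have values with $h\ge h(e)-2\ge2j$. By induction their labels lie in $\mathcal X_j$, and so does $X$. Thus $X\in\mathcal X_{j+1}$, which proves the claim.

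A fork at the centre has a value with $h=r-1\ge2\nu$. Its label lies in $\mathcal X_\nu$, which is the core. This completes the proof of Theorem 1. ∎

## 4 From finite quotients of groups to grammars

**Theorem 2 (undecidability).** *From a finite presentation of a perfect group $\Gamma$ one can compute three grammars: $\mathcal G_1$ over $\mathcal L_1$, $\mathcal G_3$ over $\mathcal L_3$, and a saturated grammar $\mathcal G_3^+$ over $\mathcal L_3$. They have the following properties.*

*(a) If $\Gamma$ has no non-trivial finite quotient, then $\mathcal G_1$ is 1-WL complete, and $\mathcal G_3$ and $\mathcal G_3^+$ are 3-WL complete.*

*(b) Otherwise, $\mathcal G_1$ and $\mathcal G_3$ both miss a pair separated by 1-WL, and $\mathcal G_3^+$ misses a pair separated by 3-WL.*

*By Fact C, 1-WL completeness and 3-WL completeness are undecidable, the latter even for saturated grammars.*

The grammars will access $A$ only through certain matrix products. In case (a), these products span $A$ on every graph. In case (b), they coincide on two different graphs built from a finite quotient of $\Gamma$.

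### 4.1 From a presentation to a grammar

Write $\Gamma=\langle\mathcal S\mid\mathcal R\rangle$. We assume that $\mathcal S$ is closed under a formal inversion $s\mapsto\bar s$, and that $\mathcal R$ consists of non-empty words over $\mathcal S$, including every $s\bar s$.

Let $\Lambda=\Gamma\times\Gamma$, which is perfect. Put $\lambda_0=1$, and let $\lambda_1,\dots,\lambda_m$ list the elements $(s,1)$ and $(1,s)$ for $s\in\mathcal S$. We use matrices over the group ring $\mathbb Q[\Lambda]$, indexed by
$$U=\{o,o'\}\cup\{i,i':0\le i\le m\}.$$
Define the matrix $a$ by
$$a_{oo'}=a_{o'o}=1,\qquad a_{i'i}=\lambda_i,\qquad a_{ii'}=\lambda_i^{-1},$$
with all other entries zero. Then $a^2=I$.

A rational $U\times U$ matrix is *admissible* if it is symmetric and strictly diagonally dominant with positive diagonal, and its off-diagonal entries vanish outside the positions $(o,u),(u,o)$ with $u\notin\{o,o'\}$.

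**Lemma 4.1.** *There is a computable list $\Delta_0=I,\Delta_1,\dots,\Delta_\ell$ of admissible matrices which, together with $a$, generate a monoid containing every diagonal matrix with diagonal entries in $\Lambda$.*

The proof is in Appendix B.

Put $D=\mathrm{diag}(A\mathbb 1)$. The *letters* are the $\mathcal L_1$ expressions
$$L_0=A,\qquad L_j=A^2D^jA^2\quad(1\le j\le\ell).$$
A *word* is a non-empty product of letters. Its *symbol* $[w]$ is the matrix obtained by substituting $a$ for $L_0$ and $\Delta_j$ for $L_j$. A word is *balanced* if the entries of its symbol are rational combinations of elements $(g,g)$.

**Proposition 4.2.** *One can compute words $X_s$ with $[X_s]=(s,1)I$ for $s\in\mathcal S$. One can also compute words $W_1,\dots,W_p$, each either balanced or equal to some $X_s$, such that $AW_1\cdots W_p$ is balanced.*

*Proof.* Lemma 4.1 gives the $X_s$. Words can always be made non-empty by appending $L_0L_0$.

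Consider the group generated by the matrices $(s,1)I$ and the diagonal matrices with entries $(g,g)$. The commutator of $(g,1)I$ with $\mathrm{diag}((h,h),1,\dots,1)$ is $\mathrm{diag}(([g,h],1),1,\dots,1)$, and the same holds in every position. As $\Gamma$ is perfect, the group contains all diagonal matrices over $\Gamma\times1$, and hence all diagonal matrices over $\Lambda$.

In particular it contains $Z=\mathrm{diag}(a_{u'u}^{-1})_{u\in U}$, where $u''=u$. The generating set is closed under inversion, so $Z$ is a product of generators. By Lemma 4.1, each factor is the symbol of a word $W_i$ of the required kind. Finally, $aZ$ is a permutation matrix, so $AW_1\cdots W_p$ is balanced.

The valid equalities in $\mathbb Q[\Lambda]$ are recursively enumerable, so exhaustive search finds all these words. ∎

Let $\mathcal B$ consist of $AW_1\cdots W_p$ and the balanced words among the $W_i$. For a relator $r=s_1\cdots s_k$, put $R_r=X_{s_1}\cdots X_{s_k}$.

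We obtain $\mathcal G_1$ from $G_{\mathcal L_1}$, and $\mathcal G_3$ from $G_{\mathcal L_3}$, by replacing the rule $M\to A$ with
$$
\begin{aligned}
M&\to N\ \mid\ B &&(B\in\mathcal B),\\
N&\to NN\ \mid\ X_s\,N\,X_{\bar s}\ \mid\ R_r&&(s\in\mathcal S,\ r\in\mathcal R).
\end{aligned}\tag{2}
$$
The grammar $\mathcal G_3^+$ is $\mathcal G_3$ with the additional rules $N\to N\odot N\mid J$. An *$N$-word* is a word derived from $N$ using only (2).

### 4.2 From the absence of finite quotients to completeness

Assume that $\Gamma$ has no non-trivial finite quotient. Fix graphs $G,H$ and evaluate all words on their disjoint union, whose adjacency matrix we denote by $A$. We show that $A$ is a linear combination of words derived from $M$. We may assume $A\ne0$.

Every letter is symmetric, vanishes on $\ker A$, and is invertible on $\operatorname{im}A$. For $j\ge1$, invertibility holds because $D$ is positive on non-isolated vertices, which makes $L_j$ positive definite on $\operatorname{im}A$. So we may regard words as invertible rational matrices on $\operatorname{im}A$, in a fixed rational basis.

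**Each $X_s$ is in the span of the $N$-words.** Otherwise there is a linear form $f$ with integer coefficients that vanishes on all $N$-words, and an $s$ with $f(X_s)\ne0$. Choose a prime modulo which all letters are defined and invertible, and $f(X_s)$ is non-zero. Reduce modulo this prime.

The matrices $X_{s'}$, $s'\in\mathcal S$, now generate a finite group $\mathfrak X$. The $N$-words form a non-empty subset $\mathfrak N\subseteq\mathfrak X$ closed under products, hence a subgroup. This subgroup is normal, because for $u\in\mathfrak N$,
$$X_{s'}uX_{s'}^{-1}=(X_{s'}uX_{\bar s'})(X_{s'}X_{\bar s'})^{-1}\in\mathfrak N.$$
It contains every $R_r$, so $\mathfrak X/\mathfrak N$ is a finite quotient of $\Gamma$. Hence $\mathfrak N=\mathfrak X$. Then $X_s$ is congruent to an $N$-word, and $f(X_s)\equiv0$. This is a contradiction.

**Recovering $A$.** The words derived from $M$ span an algebra, thanks to the rule $M\to MM$. This algebra contains $\mathcal B$ and every $X_s$, hence all the $W_i$ and $AW_1\cdots W_p$. By the Cayley–Hamilton theorem it contains the inverses of the $W_i$ on $\operatorname{im}A$. It therefore contains $A$.

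We have found one linear combination of words derived from $M$ that equals the adjacency matrix on both $G$ and $H$. A sentence is linear in each occurrence of $A$. So every sentence of the exhaustive grammar agrees, on both graphs, with one linear combination of sentences of the new grammar. If the former separates $G$ and $H$, one of the latter does. This proves (a). ∎

### 4.3 From a finite quotient to a missed pair

Let $\rho$ be a non-trivial action of $\Gamma$ on a finite set $\Omega$ with $|\Omega|\ge3$, written with permutation matrices. Put
$$\rho_1(g,h)=\rho(g),\qquad\rho_2(g,h)=\rho(h).$$
Extend these maps linearly to $\mathbb Q[\Lambda]$, and entrywise to matrices. We construct graphs $G_1,G_2$ on one vertex set. On a suitable subspace, a word $w$ will act in $G_k$ as a multiple of $\rho_k([w])$.

**Step 1: the base.** Let $\mathcal C\subset\mathbb Z^U$ consist of the unit vectors $e_u$ and the vectors $e_o\pm e_u$ with $u\notin\{o,o'\}$. Strict diagonal dominance lets us write
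$$\Delta_j=\sum_{c\in\mathcal C}\mu_{c,j}\,cc^{\mathsf T},\qquad \mu_{c,j}\in\mathbb Q_{>0}.$$
For a large integer $\theta$, the matrix $(\theta^{-(j-\tau)^2})_{0\le j,\tau\le\ell}$ is close to the identity. So the equations
$$\sum_\tau\theta^{-(j-\tau)^2}v_{c,\tau}=\mu_{c,j}$$
have positive rational solutions. Choose $\kappa>0$ such that all the numbers $\kappa\theta^{-\tau^2}v_{c,\tau}$ are integers at least two.

Let $Q$ be a set with that many elements of *type* $c$ and *level* $\tau$. Write $c_b$ and $\tau_b$ for the type and level of $b\in Q$. Then
$$\sum_{b\in Q}\theta^{2j\tau_b}\,c_bc_b^{\mathsf T}=\kappa\theta^{j^2}\Delta_j\qquad(0\le j\le\ell).\tag{3}$$

**Step 2: the graphs.** For $c,\tilde c\in\mathcal C$, at most one $u\in U$ satisfies $c(u')\tilde c(u)\ne0$, and none does when $c=\tilde c$. Hence $c^{\mathsf T}a\tilde c\in\{0\}\cup\pm\Lambda$ and $c^{\mathsf T}ac=0$.

Start with the vertex set $Q\times\Omega$, and call $\{b\}\times\Omega$ the *fibre* of $b$. In $G_k$, the adjacency block between the fibres of $b$ and $\tilde b$ is
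$$0,\qquad \rho_k(\lambda),\qquad\text{or}\qquad J-\rho_k(\lambda),$$
according as $c_b^{\mathsf T}ac_{\tilde b}$ is $0$, $\lambda$ or $-\lambda$. Exchanging $b$ and $\tilde b$ inverts $\lambda$, so this defines a simple graph.

There are two versions of the construction. In the *marked* version, choose distinct $b_1,b_2\in Q$ of the same type and level. For each $\omega\in\Omega$, add a *marker* $\gamma_\omega$ adjacent to $(b_1,\omega)$ and to all $(b_2,\omega')$ with $\omega'\ne\omega$. The *unmarked* version omits this operation.

In both versions, degrees are constant on each fibre and agree in $G_1$ and $G_2$. Choose a large integer $d$. For each $b$, add *padding* vertices adjacent to exactly the fibre of $b$, until the vertices of this fibre have degree $d\theta^{2\tau_b}$. Finally, attach leaves to the markers, if present, so that each marker has a degree shared by no other vertex.

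Let $A_1,A_2$ be the adjacency matrices. The degree matrix $D$ is the same for both graphs.

**Step 3: evaluating words.** Define a linear map $C$ from $\mathbb R^{U\times\Omega}$ to vertex vectors by
$$(Cy)(b,\omega)=\sum_uc_b(u)\,y(u,\omega),$$
with value zero outside $Q\times\Omega$. Call $y$ *centred* if $\sum_\omega y(u,\omega)=0$ for all $u$. Let $\mathcal W=\{Cy:y\text{ centred}\}$. By (3),
$$C^{\mathsf T}D^jC=\kappa_j\,\Delta_j\otimes I,\qquad\kappa_j=\kappa d^j\theta^{j^2}.\tag{4}$$

**Lemma 4.3.** *Each word $w$ preserves $\mathcal W$ and $\mathcal W^\perp$ in both graphs, and $w(G_1)=w(G_2)$ on $\mathcal W^\perp$. There is a number $\kappa_w>0$ such that*
$$w(G_k)\,Cy=\kappa_w\,C\rho_k([w])\,y$$
*for $k=1,2$ and all centred $y$.*

*Proof.* Let $x$ be supported on $Q\times\Omega$ with sum zero on each fibre. In the marked version, assume also that $x$ agrees on the fibres of $b_1$ and $b_2$. The blocks $J$ annihilate $x$, and $A_kx$ vanishes on padding vertices, markers and leaves. Therefore
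$$A_kx=C\rho_k(a)C^{\mathsf T}x.\tag{5}$$
This applies to $x=D^jCy$ with $y$ centred. With (4), it gives
$$A_kD^jCy=\kappa_j\,C\rho_k(a\Delta_j)y.$$
As $\Delta_0=I$ and $a^2=I$, the stated formula follows for the letters, and hence for all words. The letters are symmetric, so they also preserve $\mathcal W^\perp$.

By construction,
$$A_1-A_2=C(\rho_1(a)-\rho_2(a))C^{\mathsf T}.$$
If $x\perp\mathcal W$, then $C^{\mathsf T}x$ is constant in $\omega$. Permutation matrices fix constant vectors, so $A_1x=A_2x$.

For such $x$, the vector $D^jA_k^2x$ is also orthogonal to $\mathcal W$, because $A_k^2D^j\mathcal W\subseteq\mathcal W$. Hence $L_j(G_1)x=L_j(G_2)x$. The statement for words follows. ∎

The maps $\rho_1$ and $\rho_2$ agree on the elements $(g,g)$. By Lemma 4.3, a balanced word therefore takes the *same matrix value* on $G_1$ and $G_2$. The words of $\mathcal B$ are balanced. So are all $N$-words, whose symbol is $I$. Consequently, **$\mathcal G_1$ and $\mathcal G_3$ do not separate $G_1$ and $G_2$**, in either version.

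Lemma 4.3 and (4) also give
$$X_s(G_1)-X_s(G_2)=\frac{\kappa_{X_s}}{\kappa}\,C\big(I\otimes(\rho(s)-I)\big)C^{\mathsf T}.\tag{6}$$
Fix $s$ and $\omega$ such that $\rho(s)$ moves $\omega$. The diagonal of (6) is non-positive, and it is negative at every vertex $(b,\omega)$.

**Step 4: 1-WL separates the marked graphs.** The indicator vector of each marker is a polynomial in $D$ applied to $\mathbb 1$. Since $|\Omega|\ge3$, the vertex $(b_1,\omega)$ is the only vertex of degree greater than one that is adjacent to $\gamma_\omega$ and to no other marker.

Entrywise products of vectors are available in $\mathcal L_1$ through $\mathrm{diag}$. So the indicator $z$ of $(b_1,\omega)$ is a linear combination of $\mathcal L_1$ expressions, with the same coefficients in both graphs. By (6), $z^{\mathsf T}X_sz$ differs on $G_1$ and $G_2$. Hence some $\mathcal L_1$ sentence separates them, and so does 1-WL. This proves (b) for $\mathcal G_1$ and $\mathcal G_3$.

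**Step 5: the saturated grammar.** Take the unmarked graphs. By (6), the sentence $\mathbb 1^{\mathsf T}(X_s\odot I)\mathbb 1$ separates them, so 3-WL does.

Let $\mathrm{Sym}(\Omega)$ permute all fibres simultaneously and fix the padding. Let $\mathcal A$ be the algebra of matrices commuting with this action. It contains $J$ and is closed under $\odot$.

The space of vertex vectors is the orthogonal sum of three invariant subspaces:

- the space $\mathcal W_0$ of fixed vectors;
- the space $\mathcal W$;
- the orthogonal complement $\mathcal W'$ of $\mathcal W$ among the vectors supported on $Q\times\Omega$ with zero fibre sums.

Every word preserves $\mathcal W_0$, since $A_k$ and $D$ do, and it acts there identically in both graphs. Every word annihilates $\mathcal W'$, by (5), since $C^{\mathsf T}\mathcal W'=0$. On $\mathcal W$, the matrices $X_s(G_2)$ and $R_r(G_k)$ act as scalars.

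Checking on the three subspaces, we obtain for all $s$ and $r$
$$X_s(G_2)\in\mathcal A,\qquad R_r(G_1)=R_r(G_2)\in\mathcal A,\qquad X_s(G_1)=P_sX_s(G_2),$$
where $P_s$ is the vertex permutation induced by $\rho(s)$. Since $P_{\bar s}=P_s^{-1}$ commutes with $\mathcal A$, every $Y\in\mathcal A$ satisfies
$$X_s(G_1)\,Y\,X_{\bar s}(G_1)=X_s(G_2)\,Y\,X_{\bar s}(G_2)\in\mathcal A.$$

By induction, each expression derived from $N$ in $\mathcal G_3^+$ has the same value on both graphs, and this value lies in $\mathcal A$. The words of $\mathcal B$ also agree on both graphs. Hence all sentences of $\mathcal G_3^+$ agree. This completes the proof of Theorem 2. ∎

### 4.4 Discussion: the two theorems in the literature

**Positioning w.r.t. homomorphism counts.** Parity graphs are the standard way to separate an architecture from a WL test [7, 16, 18]. Transporting small separations along the maps of Fact B is also a known idea. Neuen and Seppelt [14] use it for clique-sums, and show that outerplanar patterns do not reach 3-WL. Chudnovsky et al. [8] describe the structure of series-parallel graphs that exclude a minor, and Lemma 3.1 is an instance of Tutte's decomposition of 2-connected graphs.

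Theorem 1 adds a test on the rules themselves. The test is necessary for arbitrary grammars and exact for open ones. It resembles Chomsky's self-embedding condition, imposed on two operations at once.

**Positioning w.r.t. decision problems.** In [3, 17], a pattern class is fixed and the question is whether it separates two *given* graphs. Benedikt et al. [1] study verification of GNNs with *given* weights. Kwiecień et al. [12] decide determinacy for finite sets of Boolean or path queries under bag semantics, using linear algebra as we do in Section 4.2.

Theorem 2 concerns all pairs of graphs and a fixed WL test. To our knowledge, it is the first undecidability result for reaching such a test.

**Borrowed tools.** The source of undecidability is the theorem of Bridson and Wilton [4]. The reduction modulo a prime in Section 4.2 is Malcev's argument for residual finiteness. The graphs of Section 4.3 are variants of permutation voltage lifts. Lemma 4.1 draws on Whitehead's commutator identity, on the simulation of computations by matrix products [2], and on Ballantine's factorisations into positive definite matrices [6].

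## 5 Consequences for grammar reduction

### Q1: Can reduction be automated for grammars like that of G²N²?

Yes. Suppose that $A$ is accessed only through rules $X\to A\mid I\mid J$, and keep these rules fixed. Every sub-grammar is then open. Starting from a complete grammar, try the other rules in turn and delete each one if the core stays non-empty. By Theorem 1, this produces in polynomial time a complete grammar from which none of those rules can be removed.

Here are three examples, with $E\to A\mid I\mid J$ and start rule $S\to\mathbb 1^{\mathsf T}X\mathbb 1$.

| Rules | Non-empty core | 3-WL complete |
|---|---|---|
| $X\to XX\mid X\odot E\mid E$ | no | no |
| $X\to EX\mid XE\mid X\odot X\mid E$ | no | no |
| $X\to YY\mid E$, $\ Y\to X\odot X$ | yes | yes |

The reduced grammar of [15], with the bias rule $M\to J$ and the readout $\mathbb 1^{\mathsf T}V_c$, is open and has $M$ in its core. It is therefore complete. This argument does not need the rules to preserve symmetric matrices, a property that is invoked in [15] but fails for matrix products.

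### Q2: Can reduction be automated in general?

No.

**Corollary 5.1.** *Given a 3-WL complete grammar and one of its rules, it is undecidable whether removing that rule preserves completeness. This holds even for saturated grammars.*

*Proof.* Add the rule $M\to A$ to $\mathcal G_3^+$. The result contains $G_{\mathcal L_3}$, so it is complete. By Theorem 2, the added rule can be removed exactly when $\Gamma$ has no non-trivial finite quotient. ∎

### Q3: Can completeness be certified by testing on small graphs?

Not in general.

**Corollary 5.2.** *No computable function of an incomplete grammar bounds the order of the smallest pair that it misses and that 3-WL separates.*

*Proof.* Separation of a given pair $G,H$ is decidable, by the standard span computation (compare [17]). For each variable, consider the span of the pairs $(t(G),t(H))$ over the expressions $t$ that it derives. The rules are multilinear and these spaces have finite dimension, so iterating the rules on bases computes them. A computable bound would then decide completeness, contradicting Theorem 2. ∎

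### Q4: Do tensors of higher order avoid the obstacle?

No. Take any grammar of tensor contractions that is $k$-WL complete, with $k\ge3$. Replace each occurrence of $A$ by a new variable $M$, governed by (2) and $M\to MM$.

Section 4.2 uses only linearity in each occurrence of $A$, so the new grammar is $k$-WL complete in case (a). In case (b), all words derived from $M$ coincide on the marked graphs, which 1-WL separates. Thus $k$-WL completeness of such tensor grammars is undecidable for every fixed $k\ge3$.

## 6 Conclusion

Whether grammar reduction can be automated depends on how the grammar reads the graph. If the adjacency matrix can always be exchanged for $I$ and $J$, then 3-WL completeness amounts to one recursion that branches through both matrix products and Hadamard products. This can be checked in polynomial time. If the graph is read through fixed products of matrices, completeness can encode the existence of finite quotients of a group, and no algorithm decides it.

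Two questions remain. Our hard instances use recursion on a matrix variable, so they do not settle 1-WL completeness for grammars whose variables are all vectors, apart from the scalar readout. It is also open whether the core has an analogue for open grammars on tensors of higher order.

## References

[1] M. Benedikt et al. Decidability of graph neural networks via logical characterizations. arXiv:2404.18151.

[2] M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.* 21, 1992.

[3] J. Böker, Y. Chen, M. Grohe and G. Rattan. The complexity of homomorphism indistinguishability. *MFCS*, 2019.

[4] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Invent. Math.* 202, 2015.

[5] R. Brijder, F. Geerts, J. Van den Bussche and T. Weerwag. On the expressive power of query languages for matrices. *ACM Trans. Database Syst.* 44, 2019.

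[6] C. S. Ballantine. Products of positive definite matrices I. *Pacific J. Math.* 23, 1967.

[7] J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[8] M. Chudnovsky, J. Codsi, A. Divoux, P. Seymour and L. Yepremyan. Rough structure. I. Exclusion among series-parallel graphs. arXiv:2611.29161.

[9] H. Dell, M. Grohe and G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

[10] Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64, 2010.

[11] F. Geerts. On the expressive power of linear algebra on graphs. *Theory Comput. Syst.* 65, 2021.

[12] J. Kwiecień, J. Marcinkowski and P. Ostropolski-Nalewaja. Determinacy of real conjunctive queries. The Boolean case. *PODS*, 2022.

[13] H. Maron, H. Ben-Hamu, H. Serviansky and Y. Lipman. Provably powerful graph networks. *NeurIPS*, 2019.

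[14] D. Neuen and T. Seppelt. Distinguishing graphs by counting homomorphisms from sparse graphs. arXiv:2601.18602.

[15] J. Piquenot, A. Moscatelli, M. Bérar, P. Héroux, J.-Y. Ramel, R. Raveaux and S. Adam. G²N²: Weisfeiler and Lehman go grammatical. arXiv:2303.01590.

[16] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[17] T. Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. arXiv:2402.08989.

[18] B. Zhang, J. Gai, Y. Du, Q. Ye, D. He and L. Wang. Beyond Weisfeiler-Lehman: a quantitative framework for GNN expressiveness. arXiv:2401.08514.

## Appendix A. Proof of Lemma 3.1

Let $\emptyset\ne Y\ne E(K)$ and $|\partial Y|\le2$. By 2-connectivity, $\partial Y=\{u,v\}$ with $u\ne v$. Then $Y$ is a union of *bridges*. A bridge is either the edge $uv$, if present, or the set of edges meeting one component of $K-\{u,v\}$.

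If $u,v$ are the two initial vertices, the bridges are the three branches at the centre of $T$. So $Y$ is a side.

Otherwise, assume that $v$ was created no earlier than $u$, by subdividing an edge $xy$. Let $B$ be the part of $K$ that replaces $xy$. The vertex $u$ is not an inner vertex of $B$. The edge $xy$ had a parallel edge, so deleting the edges and inner vertices of $B$ leaves a 2-connected graph. Also, every inner vertex of $B$ other than $v$ reaches $x$ or $y$ within $B-v$.

If $u\notin\{x,y\}$, it follows that there is only one bridge, which is impossible. So we may assume $u=x$. The edges that do not descend from $xv$ then form a single bridge. The descendants of $xv$ form one bridge if $xv$ is an edge of $K$, and two bridges if $xv$ was doubled. The bridges are therefore the two sides of a leaf edge, or the three branches at a P-node. In both cases $Y$ is a side.

For the second assertion, note that the edges of $T$ represent distinct non-zero classes. The sum of two adjacent edges is the third edge at their common node.

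The sum of two distinct non-adjacent edges is represented by the leaves hanging from the path between them. These leaves hang at two or more different nodes of that path. The subtree that they span thus meets the subtree spanned by the remaining leaves. The two sides of an edge of $T$ span disjoint subtrees, so this sum is not an edge of $T$. ∎

## Appendix B. Proof of Lemma 4.1

**Quarter turns.** Fix $u\notin\{o,o'\}$. Consider matrices acting in the coordinate plane $(o,u)$, and as the identity elsewhere. Positive rational diagonal matrices are admissible, and so are the outer factors in
$$
\begin{pmatrix}2&1\\1&2\end{pmatrix}
\begin{pmatrix}1&0\\0&4\end{pmatrix}
\begin{pmatrix}2&-1\\-1&2\end{pmatrix}
=\begin{pmatrix}0&6\\-6&15\end{pmatrix}.
$$
For rational $t>0$, multiply this product on the left by $\mathrm{diag}(5/(2t),1)$ and on the right by $\mathrm{diag}(1/6,t/15)$. The result is
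$$T_t=\begin{pmatrix}0&1\\-1&t\end{pmatrix}.$$
Now $T_1^6=I$, and
$$T_{1/2}\,T_1^5\,T_{1/2}=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
So the quarter turn $q_{ou}$ in the plane $(o,u)$ is a product of admissible matrices. Let $\Delta_1,\dots,\Delta_\ell$ list the finitely many matrices used here, for $t\in\{1/2,1\}$ and all $u$.

**Diagonal matrices.** The matrices $q_{ou}$ and $aq_{ou}a$ have finite order. The monoid in the lemma therefore contains the group $\mathfrak G$ that they generate.

For $0\le i\le m$, the matrix $aq_{oi}a$ acts in the plane $(o',i')$ as
$$\begin{pmatrix}0&\lambda_i^{-1}\\-\lambda_i&0\end{pmatrix}.$$
For $i=0$ this is an ordinary quarter turn. The planes $(o,u)$ and $(o',0')$ form a spanning tree on $U$. Hence $\mathfrak G$ contains a signed permutation matrix over every permutation of $U$. By conjugation, it contains the quarter turns in all coordinate planes.

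The product $(aq_{oi}a)\,q_{o'i'}^{-1}$ acts as $\mathrm{diag}(\lambda_i^{-1},\lambda_i)$ in the plane $(o',i')$. By conjugation, this matrix is available in any two coordinates.

Fix three coordinates and let $g,h\in\Lambda$. Since the $\lambda_i$ generate $\Lambda$, the group $\mathfrak G$ contains matrices of the forms $\mathrm{diag}(g,*,1)$ and $\mathrm{diag}(h,1,*)$ in these coordinates. Their commutator is $\mathrm{diag}([g,h],1,1)$. As $\Lambda$ is perfect, we obtain any element of $\Lambda$ in any single diagonal position. Products of these matrices give all diagonal matrices over $\Lambda$. ∎
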